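# Tight Bounds on the Size of Certified Approximate Solutions to Goal-Directed MDPs with One-Switch Utility Functions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The backward-induction method of Liu and Koenig maximizes the expected one-switch utility $U(w)=w-D\gamma^w$ in goal-directed Markov decision problems with strictly negative rewards and finite optimal values. Its value functions have finitely many segments. We determine how far their number can be reduced if one accepts a relative error $\varepsilon\le 1$ in the expected loss of utility, but still requires the value functions to certify themselves by satisfying the optimality equations as inequalities. Let $X\ge1$ bound the distance, in units of $1/\ln(1/\gamma)$, from the initial wealth level to a level below which a stationary policy is optimal. We prove that $\Theta(X^2/\varepsilon)$ segments per state are necessary and sufficient in the worst case. The same bound holds for the memory states of randomized controllers that cannot observe their wealth level. The lower bound uses one non-goal state and two actions. The upper bound has no further dependence on the states, actions, rewards or length of execution. Its proof is non-constructive. We also give an algorithm that, from the stationary policy, constructs a solution with $O(X^2/\varepsilon^2)$ segments.

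**Categories and Subject Descriptors:** I.2.8 [Artificial Intelligence]: Problem Solving, Control Methods, and Search

**General Terms:** Algorithms, Theory

**Keywords:** Approximation, Finite-State Controller, Lower Bound, Markov Decision Problem, One-Switch Utility Function, Risk-Sensitive Planning

## 1. INTRODUCTION

A decision maker with a one-switch utility function grows more cautious as money is spent [2]. An optimal plan therefore depends on the wealth level as well as on the state. Liu and Koenig computed such plans for goal-directed Markov decision problems (GDMDPs), first in the limit with functional value iteration [9] and then exactly with their backward-induction method [10]. That method starts at a wealth level threshold below which a stationary policy is optimal, and adds segments to the value functions until it reaches the initial wealth level. They show that the number of segments is finite and name larger problems as a goal for future work. The standard way to shrink such a representation is to discretize the wealth level, as Wu and Xu do for general utility functions [16], but the size of their grid grows with the planning horizon. For finite-horizon reachability objectives, the memory of near-optimal deterministic counting policies must grow with the number of states [4].

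We ask how small the output of any successor of the backward-induction method can be. We allow a relative error $\varepsilon$ and keep one property of the exact solution, namely that a single backup verifies that its values can be achieved. We call such value functions certificates. Let $X\ge1$ bound the normalized distance from the initial wealth level to the threshold. We show that the worst-case number of segments per state lies between
$$\frac{X^2}{10\,\varepsilon}-1\qquad\text{and}\qquad 10^5\,\frac{X^2}{\varepsilon}$$
for all $0<\varepsilon\le1$ (Theorems 3 and 8). The same bounds hold for the memory states of a randomized controller. Merely approximating the optimal value functions takes $O(X/\sqrt\varepsilon)$ segments, so the size of a certificate can be the square of this number. To our knowledge, neither a lower bound nor a horizon-independent upper bound was known for one-switch utility functions.

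Several of our tools come from other areas. The link between certificates and controllers is familiar from partially observable MDPs [13, 17]. The lower bound is related to the result of Aldous and Shepp that a continuous-time Markov chain with $K$ transient states cannot keep time with relative variance below $1/K$ [1]. The upper bound borrows the doubling of variables of Crandall and Lions [5] and the smoothing argument of Krylov [8]. For first-order equations on a uniform grid with $K$ points, such arguments give an error of order $K^{-1/2}$. We reach order $K^{-1}$ by letting the resolution depend on the state and the wealth level, in such a way that changes of resolution do not accumulate errors.

## 2. GOAL-DIRECTED MDPS AND LOSSES

Suppose that your machine is broken. A repair attempt costs 1 and fails with probability $p$. A new machine costs $B$ and always works. You might try some repairs first and buy the new machine once your savings have shrunk too far. This *repair problem* is a two-state GDMDP in the sense of [10], and it is our running example.

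In general, a GDMDP has a finite set of states, some of which are goal states where execution ends. Each non-goal state $s$ has a finite set of actions. Action $a$ leads to state $s'$ with probability $P(s'|s,a)$ and lowers the wealth level by a cost $c=c(s,a,s')>0$. A *problem* consists of a GDMDP, an initial wealth level $w_0$ and a utility function
$$U(w)=w-D\gamma^w,\qquad D>0,\quad 0<\gamma<1 .$$
As in [10], we assume throughout that the maximal expected utility $v^*(s,w)$ is finite for all states $s$ and wealth levels $w$.

We replace the wealth level $w$ by its *weight* $\mu=D\gamma^w$ and write $\mu_0=D\gamma^{w_0}$. A transition multiplies the weight by $m=m(s,a,s')=\gamma^{-c}>1$ and lowers the utility by $c+\mu(m-1)$. The *loss* of a policy is the expected sum of these decrements. The optimal loss is thus
$$F_s(\mu)=U(w)-v^*(s,w).$$
We measure errors relative to $F_s(\mu)$. This measure is unchanged by positive affine transformations of $U$.

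A *line* is a function $h+g\mu$. The loss of a fixed history-dependent policy is infinite or is a line with $h,g\ge0$. For a non-goal state, $F_s$ is the infimum of these lines. It is therefore positive, concave and non-decreasing on $(0,\infty)$, and
$$\min(1,t)\,F_s(\mu)\le F_s(t\mu)\le\max(1,t)\,F_s(\mu)\qquad\text{for all }t>0. \tag{1}$$
For a family of functions $V_s$, with $V_s=0$ for goal states, we define the backup
$$(TV)_s(\mu)=\min_a\sum_{s'}P(s'|s,a)\big[c+\mu(m-1)+V_{s'}(\mu m)\big].$$

We use two results of [10].

* The optimality equations $F=TF$ hold (their Eq. (10)).
* There are a stationary deterministic policy $\pi_\infty$ and a finite threshold $\underline w\le w_0$ such that $\pi_\infty$ is optimal in all states for all $w\le\underline w$ (their Lemma 2 and Theorem 3).

We say that a problem has *span at most $X$* if some stationary deterministic policy $\pi_\infty$ is optimal in all states for all weights $\mu\ge\bar\mu=\mu_0e^X$. Every problem has span at most $(w_0-\underline w)\ln(1/\gamma)$. We write $L^\infty_s$ for the loss line of $\pi_\infty$, so that $F_s=L^\infty_s$ on $[\bar\mu,\infty)$.

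## 3. CERTIFICATES AND CONTROLLERS

A segment of the backward-induction method is an expression $w+v_\ell+D\gamma^wv_{\rm e}$ on an interval of wealth levels. In terms of losses, it is the line $-v_\ell-(1+v_{\rm e})\mu$ on an interval of weights.

A *certificate with $K$ segments* is a family of functions $V_s:[\mu_0,\infty)\to[0,\infty)$ with two properties:

* For each non-goal state $s$, the domain can be partitioned into at most $K$ intervals, on each of which $V_s$ is a line.
* $V\ge TV$ on $[\mu_0,\infty)$.

The intervals may depend on the state, and we require neither continuity nor concavity. The certificate is *$\varepsilon$-optimal* if $V\le(1+\varepsilon)F$ on $[\mu_0,\infty)$. The output of the backward-induction method is a 0-optimal certificate. Every iterate of functional value iteration started from $L^\infty$ is a certificate as well, because $T$ is monotone.

A *controller with $K$ memory states* has at most $K$ memory states for each state of the GDMDP. It draws its action from a distribution that depends on the state and the memory state. It then draws its next memory state from a distribution that can also depend on the action and the successor state. It observes neither the wealth level nor the time. It is *$\varepsilon$-optimal* if, for every $s$ and $\mu\ge\mu_0$, some initial memory state has loss at most $(1+\varepsilon)F_s(\mu)$.

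If every $V_s$ is a minimum of finitely many lines, then so is $(TV)_s$. Each of its *backed-up lines* is given by an action and one line for each non-goal successor state. We use the following case of the minimax theorem [15].

*Separation property.* If the minimum of finitely many lines is at most a continuous convex function on a compact interval, then some convex combination of these lines is at most that function on the interval.

**LEMMA 1.**

1. *For every certificate $V$, the policy that executes a minimizing action of $(TV)_s(\mu)$ has loss at most $V$.*
2. *Suppose a controller with $K$ memory states has finite loss from some memory state of every non-goal state. Then its least loss over the initial memory states is a certificate with $K$ segments.*
3. *Suppose every function $V_s$ of a certificate is a minimum of at most $K$ lines with non-negative coefficients. Then some controller with $K$ memory states has least loss at most $V$.*

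PROOF. For Part 1, apply $V\ge TV$ repeatedly. Since $V\ge0$, the expected loss of the first $t$ steps is at most $V$ for every $t$.

For Part 2, let $V_s$ be the minimum of the finite loss lines of the memory states of $s$. Conditioning on the first step shows that each of these lines is at least $(TV)_s$.

For Part 3, use the lines of $V_s$ as memory states. Each such line $L$ satisfies $L\ge(TV)_s$. After division by $\mu$, all lines become affine functions of $1/\mu\in[0,1/\mu_0]$. The separation property thus gives a convex combination of backed-up lines that is at most $L$ on $[\mu_0,\infty)$. In memory state $L$, the controller draws a backed-up line from this combination, executes its action, and moves to the line that it prescribes for the successor state. The argument of Part 1 bounds the loss by $L$. □

## 4. LOWER BOUND

We now choose the parameters of the repair problem. Fix $X\ge1$. For a positive integer $N$, let
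$$\theta=X/N,\qquad \gamma=e^{-\theta},\qquad p=e^{-\theta/2},\qquad B=N^2e^{X/2},\qquad g=\gamma^{-B}-1,$$
and let $w_0=0$ and $D=\mu_0=e^{-X}B/g$. A repair attempt multiplies the weight by $m=e^\theta=p^{-2}$. The weight after $i$ attempts is $\mu_i=\mu_0m^i$, and $\mu_N=\bar\mu=B/g$. Buying has loss $Q(\mu)=B+g\mu$, so
$$p^i\,Q(\mu_i)=B\,(p^i+p^{2N-i})=2N^2\cosh\frac{(N-i)\theta}{2}. \tag{2}$$

Every policy is a mixture of policies that make up to $t$ attempts and then buy, where $0\le t\le\infty$. The choice $t=\infty$ has infinite loss because $pm>1$. For $\mu\ge\bar\mu$ we have $pQ(\mu m)=pB+g\mu/p\ge Q(\mu)$. By induction on $t$, buying at once is optimal for these weights. The problem therefore has span at most $X$.

The choice $t=N$, together with $\mu_N=B/g\le1/\theta\le N$, gives
$$F(\mu_0)\le N+\mu_N+2N^2\le2N^2(1+1/N). \tag{3}$$

For large $N$, the optimal loss is nearly proportional to $\sqrt\mu$ on $[\mu_0,\bar\mu]$. Each segment of a certificate deviates slightly from this curve. The next lemma shows that the inequality $V\ge TV$ forces these deviations to multiply.

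**LEMMA 2.** *Let $N\ge2K$. Every certificate $V$ with $K$ segments for this repair problem satisfies*
$$\frac{V(\mu_0)}{F(\mu_0)}\ \ge\ \frac{\cosh^{K+1}\!\Big(\dfrac{2X-3K\theta}{4(K+1)}\Big)}{(1+1/N)\,\cosh^K(\theta/4)} .$$
*As $N\to\infty$, the right-hand side tends to $\cosh^{K+1}\big(X/(2K+2)\big)$.*

PROOF. Write $V_i=V(\mu_i)$, and let $t$ be the first index with $V_t\ge Q(\mu_t)$. For $i<t$, the inequality $V\ge TV$ must hold through the repair action, so
$$V_i\ge\mu_i(m-1)+pV_{i+1}\ge pV_{i+1}. \tag{4}$$
The index $t$ exists. Otherwise Eq. (4) would give $V_0\ge p^i\mu_i(m-1)$ for all $i$, and this bound tends to infinity.

The segments split the indices $0,\dots,t$ into $K'\le K$ blocks of consecutive indices. Consider a block $i,\dots,i+n$ with $n\ge1$. Since $V$ is a line on the block, Eq. (4) gives
$$V_{i+n}-V_i=\frac{1-p^{2n}}{1-p^2}\,(V_{i+n}-V_{i+n-1})\le\frac{1-p^{2n}}{1+p}\,V_{i+n}.$$
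Hence
$$V_i\ge\frac{p+p^{2n}}{1+p}\,V_{i+n}=p^n\,\frac{\cosh((2n-1)\theta/4)}{\cosh(\theta/4)}\,V_{i+n},$$
which also holds for $n=0$. Let the blocks have sizes $n_1+1,\dots,n_{K'}+1$. We use the last inequality within blocks, Eq. (4) between blocks and Eq. (2) at index $t$ to obtain
$$V_0\ge\frac{2N^2}{\cosh^K(\theta/4)}\,\cosh\frac{(N-t)\theta}2\,\prod_{l=1}^{K'}\cosh\frac{(2n_l-1)\theta}4 .$$
Since $\sum_l(n_l+1)=t+1$, the arguments of the last $K'+1$ factors sum to
$$X/2+(2-3K')\theta/4\ \ge\ (2X-3K\theta)/4\ \ge\ 0 .$$
Pad them with zeros to $K+1$ arguments. The convexity of $\ln\cosh$ and Eq. (3) complete the proof. □

**THEOREM 3.** *For all $X\ge1$ and $0<\varepsilon\le1$, there is a problem with span at most $X$, one non-goal state and two actions for which every $\varepsilon$-optimal certificate needs at least $X^2/(10\varepsilon)-1$ segments. Every $\varepsilon$-optimal controller needs at least as many memory states. Both claims hold even if $\varepsilon$-optimality is required only at the initial wealth level.*

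PROOF. Let $K\ge1$ be the largest integer with $K+1<X^2/(10\varepsilon)$. If there is none, then the claims are trivial. Let $z=X/(2K+2)$. We use the elementary bound $\ln\cosh z\ge0.43\min(z,z^2)$.

If $z\le1$, then $(K+1)\ln\cosh z\ge0.43X^2/(4K+4)>\varepsilon$. If $z>1$, then $X>4$ and $(K+1)\ln\cosh z\ge0.215X>\ln2$. In both cases the limit in Lemma 2 exceeds $1+\varepsilon$. For large $N$, no certificate with $K$ segments is therefore $\varepsilon$-optimal at $\mu_0$. Part 2 of Lemma 1 transfers the bound to controllers. □

## 5. SMOOTHED LOSS FUNCTIONS

The optimal loss of the repair problem bends evenly. In a general GDMDP, it can bend sharply at weights that differ from state to state. We prepare the upper bound by measuring this bending at different scales.

For $\kappa>0$, let $Z$ be a random variable with density $Cz^{\kappa-1}$ on $(0,1]$ and $Cz^{-\kappa-2}$ on $(1,\infty)$, where $C=\kappa(\kappa+1)/(2\kappa+1)$. Then $E[Z]=1$. We define
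$$G_s(\mu)=E[F_s(\mu Z)],\qquad \Gamma_s=F_s-G_s .$$
The function $G_s$ is non-negative, concave and non-decreasing, and $\Gamma_s\ge0$ by Jensen's inequality.

**LEMMA 4.** *The following hold for every non-goal state $s$.*

1. *$G_s\le(TG)_s$.*
2. *$G_s$ is twice continuously differentiable, and $\mu^2G_s''(\mu)=-\kappa(\kappa+1)\Gamma_s(\mu)$.*
3. *$\Gamma_s\le F_s/(2\kappa)$.*
4. *There is a measure $\nu_s$ on the real line, independent of $\kappa$, such that $\nu_s(I)\le1+|I|/4$ for all intervals $I$ and*
$$\frac{\Gamma_s(e^x)}{F_s(e^x)}\le\frac1{2\kappa}\int e^{-\kappa|x-t|}\,\nu_s(dt)\qquad\text{for all }x.$$

PROOF. For every action $a$, we have $F_s(\mu Z)\le\sum_{s'}P(s'|s,a)[c+\mu Z(m-1)+F_{s'}(\mu Zm)]$. Taking expectations proves Part 1.

We now omit the subscript $s$. Part 2 follows by differentiating
$$G(\mu)=C\mu^{-\kappa}\int_0^\mu F(z)z^{\kappa-1}dz+C\mu^{\kappa+1}\int_\mu^\infty F(z)z^{-\kappa-2}dz$$
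twice. The integrals converge by Eq. (1). Part 3 follows from Eq. (1) and $E[(1-Z)^+]=1/(2\kappa+1)$.

For Part 4, let $F'$ be the right derivative of $F$, and let $\vartheta=-dF'$, which is a non-negative measure. For all $u>0$,
$$F(\mu)+F'(\mu)(u-\mu)-F(u)=\int_{z\le\mu}(z-u)^+\vartheta(dz)+\int_{z>\mu}(u-z)^+\vartheta(dz).$$
Setting $u=\mu Z$ and taking expectations gives
$$\Gamma(\mu)=\frac1{2\kappa+1}\int\min\{(z/\mu)^\kappa,(z/\mu)^{-\kappa-1}\}\,z\,\vartheta(dz).$$
Let $\nu$ be the image of the measure $z\,\vartheta(dz)/F(z)$ under $t=\ln z$. The claimed bound on $\Gamma/F$ follows because $F(z)/F(\mu)\le\max(1,z/\mu)$.

Finally, $\sigma(t)=zF'(z)/F(z)$ lies in $[0,1]$, and the product rule gives $d\sigma=\sigma(1-\sigma)\,dt-d\nu$. Hence $\nu(I)\le1+|I|/4$. □

The proof also gives the usual square-root rate for approximating a concave function [14]. The range $[\ln\mu_0,\ln\bar\mu]$ can be cut into $O(X/\sqrt\varepsilon)$ intervals whose lengths and interior $\nu_s$-masses are at most $\sqrt\varepsilon$. On each of them, one tangent approximates $F_s$ with relative error $O(\varepsilon)$. By Theorem 3, these tangents do not in general form a certificate.

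## 6. UPPER BOUND

Consider an agent with weight $\mu$ that acts as if its weight were $b$. Its loss line equals $F_s$ at $b$ and is at least $F_s$ at $2b-\mu$. Its true loss is therefore at most $2F_s(b)-F_s(2b-\mu)$, which is a convex function of $\mu$. We smooth the second term and restrict $b$ to grids of several resolutions, with a bonus for the coarser grids. This yields functions $W\ge TW$ that are minima of few convex functions. We then replace the convex functions by lines.

Fix a problem with span at most $X$, where $X\ge1$, and fix $0<\varepsilon\le1$. For each *level* $j=0,1,2,\dots$, let
$$\kappa_j=\frac{4^{j+1}}{\sqrt\varepsilon},\qquad \alpha_j=\frac{\varepsilon}{2^{j+4}},\qquad d_j=\frac{\eta}{8^{j+1}},\qquad\text{where }\eta=\frac{\alpha_0}X .$$
Thus $\kappa_j\ge4$ and $\alpha_j\kappa_j^2=8^j$. Let $G_{s,j}$ and $\Gamma_{s,j}$ be the functions of Section 5 for $\kappa=\kappa_j$. Throughout this section we write
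$$x=\ln\mu,\qquad y=\ln b,\qquad z=2b-\mu,\qquad x_0=\ln\mu_0,\qquad \bar x=x_0+X .$$
We only consider pairs with $|x-y|\le1/4$. For these, $z\ge b/\sqrt2$ and $z\ge\mu/2$.

We define
$$\psi_{s,j}(\mu,b)=2F_s(b)-G_{s,j}(z).$$
Since $b$ is the midpoint of $\mu$ and $z$, concavity gives
$$\psi_{s,j}(\mu,b)\ge F_s(\mu)+\Gamma_{s,j}(z)\ge F_s(\mu). \tag{5}$$
For non-goal states, we define the *score*
$$R_{s,j}(x,y)=\ln\frac{\psi_{s,j}(\mu,b)}{F_s(\mu)}+8^j(y-x)^2-\alpha_j\ \ge\ 8^j(y-x)^2-\alpha_j. \tag{6}$$
A *node* is a pair $(j,y)$ with $y\in d_j\mathbb Z$. Let $R_s(x)$ be the infimum of zero and of the scores $R_{s,j}(x,y)$ of all nodes with $|x-y|\le1/4$.

First, we bound the cost of returning to a grid. A transition adds $\Delta=\ln m$ to both $x$ and $y$. The next lemma shows that the cost is proportional to $\Delta$, which is why the number of transitions will not matter.

**LEMMA 5.** *If $|y'-x|\le1/4$, $\Delta\ge0$ and $y'-\Delta\in d_j\mathbb Z$, then $R_s(x)\le R_{s,j}(x,y')+\eta\Delta$.*

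PROOF. We may assume $R_{s,j}(x,y')<0$. Let $L\ge F_s$ be a line that touches $F_s$ at $e^{y'}$. With $\mu=e^x$ fixed, define
$$\tilde\psi(b)=2L(b)-G_{s,j}(2b-\mu),\qquad f(y)=\ln\frac{\tilde\psi(e^y)}{F_s(\mu)}+8^j(y-x)^2-\alpha_j$$
for $|y-x|\le1/4$. The function $f$ is twice continuously differentiable. It satisfies $f\ge R_{s,j}(x,\cdot)$, with equality at $y'$. By Eq. (6), it is non-negative at both ends of its domain.

Consider a point with $f(y)\le0$. There $F_s(\mu)\ge e^{-\alpha_j}\tilde\psi$, so Eq. (5) gives $\Gamma_{s,j}(z)\le\tilde\psi-F_s(\mu)\le\alpha_j\tilde\psi$. By Part 2 of Lemma 4,
$$b^2\tilde\psi''=4(b/z)^2\kappa_j(\kappa_j+1)\Gamma_{s,j}(z)\le10\,\kappa_j^2\alpha_j\tilde\psi=10\cdot8^j\,\tilde\psi .$$
With $\sigma=b\tilde\psi'/\tilde\psi$, we obtain at every such point
$$f''=b^2\tilde\psi''/\tilde\psi+\sigma-\sigma^2+2\cdot8^j\le12\cdot8^j+\tfrac14\le16\cdot8^j .$$

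Let $y_-\le y'\le y_+$ be the closest points on either side of $y'$ that belong to $d_j\mathbb Z$ or are zeros of $f$. In either case, $f(y_\pm)\ge R_s(x)$. Moreover, $f\le0$ on $[y_-,y_+]$, $y'-y_-\le\Delta$ and $y_+-y'\le d_j$. The bound on $f''$ thus gives
$$f(y')\ge\min\{f(y_-),f(y_+)\}-8^{j+1}(y'-y_-)(y_+-y')\ge R_s(x)-\eta\Delta .\qquad\square$$

Apply the lemma with $y'=x$ and $\Delta<d_j$. Since $\eta d_j\le\alpha_j/8$, we get for every level $j$
$$R_s(x)\le\frac{\Gamma_{s,j}(e^x)}{F_s(e^x)}-\frac78\alpha_j. \tag{7}$$
By Part 3 of Lemma 4, the right-hand side is at most $1/(2\kappa_j)-7\alpha_j/8$, which is negative for large $j$. Thus $R_s(x)$ is bounded above by a negative constant. The scores of level $j$ are at least $-\alpha_j$, which tends to zero. Hence only finitely many levels matter, and some node attains $R_s(x)$. We call a node *active* in $s$ if it attains $R_s(x)$ for some $x\in[x_0,\bar x]$.

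Second, we turn the scores into bounds on the loss. For a node $(j,y)$ that is active in $s$, we define
$$\Phi_{s,j,y}(\mu)=F_s(\mu)\exp\big(\alpha_0+\eta(\bar x-x)+R_{s,j}(x,y)\big)$$
on the compact interval of weights $\mu\in[\mu_0,\bar\mu]$ with $|x-y|\le1/4$. On $[\mu_0,\bar\mu]$, we let $W_s$ be the pointwise minimum of these functions, that is,
$$W_s(\mu)=F_s(\mu)\exp\big(\alpha_0+\eta(\bar x-x)+R_s(x)\big).$$
For $\mu>\bar\mu$, we let $W_s(\mu)=F_s(\mu)=L_s^\infty(\mu)$. Since $\eta X=\alpha_0$ and $R_s\le0$,
$$W\le e^{2\alpha_0}F\le(1+\varepsilon)F. \tag{8}$$

**LEMMA 6.** *Every function $\Phi_{s,j,y}$ is convex, and $TW\le W$ on $[\mu_0,\bar\mu]$.*

PROOF. Write $A=8^j$. Up to a positive constant factor, $\Phi=\Phi_{s,j,y}$ equals $\psi(\mu)\exp(Au^2)$, where $\psi=\psi_{s,j}(\cdot,b)$ is convex and $u=x-y-\eta/(2A)$. We have $|u|\le1/3$.

Let $\sigma=\mu\psi'/\psi=\mu G_{s,j}'(z)/\psi$. We have $0\le zG_{s,j}'(z)\le G_{s,j}(z)\le F_s(z)$. Eqs. (1) and (5) therefore give $0\le\sigma\le\max(1,\mu/z)\le2$. Hence
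$$\frac{\mu^2\Phi''}{\Phi}=\frac{\mu^2\psi''}{\psi}+4A^2u^2+2A\big(1+(2\sigma-1)u\big)\ge0 .$$

For the second claim, let the node $(j,y)$ attain $R_s(x)$. Then $W_s(\mu)=\lambda\,\psi_{s,j}(\mu,b)$, where
$$\lambda=\exp\big(\alpha_0-\alpha_j+\eta(\bar x-x)+8^j(y-x)^2\big)\ge1 .$$
Let action $a$ attain the minimum in $F_s(b)=(TF)_s(b)$. We subtract the inequality of Part 1 of Lemma 4, for action $a$ and weight $z$, from twice this equation. Since $2b-z=\mu$, we get
$$\psi_{s,j}(\mu,b)\ge\sum_{s'}P(s'|s,a)\big[c+\mu(m-1)+\psi_{s',j}(\mu m,bm)\big],$$
where $\psi_{s',j}=0$ for goal states.

Because $\lambda\ge1$, it remains to show that $\lambda\psi_{s',j}(\mu m,bm)\ge W_{s'}(\mu m)$ for non-goal states $s'$. If $\mu m>\bar\mu$, then this follows from Eq. (5). Otherwise, Lemma 5 with $\Delta=\ln m$ gives
$$\begin{aligned}\lambda\psi_{s',j}(\mu m,bm)&=F_{s'}(\mu m)\exp\big(\alpha_0+\eta(\bar x-x)+R_{s',j}(x+\Delta,y+\Delta)\big)\\&\ge F_{s'}(\mu m)\exp\big(\alpha_0+\eta(\bar x-x-\Delta)+R_{s'}(x+\Delta)\big)=W_{s'}(\mu m).\qquad\square\end{aligned}$$

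Third, we count the active nodes. A fine level is active only where $F_s$ bends too much for the next coarser level. Counting each level separately would lose a logarithmic factor, so we charge all levels to the measure $\nu_s$ at once.

**LEMMA 7.** *At most $3853\,X/\eta$ nodes are active in any state.*

PROOF. Level 0 has at most $(X+1/2)/d_0+1\le13X/\eta$ active nodes. For the other levels, let $I=[x_0-1,\bar x+1]$ and
$$\omega_j(x)=\int e^{-\kappa_j|x-t|}\nu_s(dt),\qquad \tau_j=\frac{\kappa_j\alpha_j}2,\qquad \Omega_j=\{x\in I:\omega_j(x)\ge\tau_j\}.$$
The triangle inequality gives
$$\omega_j(x')\ge e^{-\kappa_j|x-x'|}\,\omega_j(x)\qquad\text{for all }x,x'. \tag{9}$$

Suppose that the node $(j+1,y)$ attains $R_s(x)$ for some $x\in[x_0,\bar x]$. Its score is negative, so Eq. (6) gives $|y-x|\le1/\kappa_{j+1}$ and $R_s(x)\ge-\alpha_j/2$. Eq. (7) and Part 4 of Lemma 4 then give $\omega_j(x)\ge\frac34\kappa_j\alpha_j$. In particular, no such node exists if $\nu_s=0$, so we may assume that all $\omega_j$ are positive.

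Every $x'\in[y,y+d_{j+1})$ satisfies $\kappa_j|x'-x|\le1/4+\kappa_jd_{j+1}\le1/3$. Since $\frac34e^{-1/3}>\frac12$, Eq. (9) shows that $x'\in\Omega_j$. These intervals are disjoint for different nodes of level $j+1$. The number of active nodes of that level is thus at most
$$\frac{|\Omega_j|}{d_{j+1}}=\frac{128}\eta\,\tau_j\kappa_j|\Omega_j| . \tag{10}$$

Let $q_j=\tau_j/\omega_j$, so that $\tau_j|\Omega_j|=\int_{\Omega_j}q_j(x)\,\omega_j(x)\,dx$. We insert the definition of $\omega_j$ and substitute $x=t+v/\kappa_j$ to obtain
$$\sum_j\tau_j\kappa_j|\Omega_j|=\iint e^{-|v|}\,H(t,v)\,\nu_s(dt)\,dv,\qquad H(t,v)=\sum_{j:\ t+v/\kappa_j\in\Omega_j}q_j(t+v/\kappa_j).$$

We now bound $H(t,v)$. Each of its terms is at most 1 and, by Eq. (9), lies within a factor $e^{|v|}$ of $q_j(t)$. Also $q_{j+1}(t)\ge2q_j(t)$, because $\tau_{j+1}=2\tau_j$ and $\omega_{j+1}\le\omega_j$. The levels therefore fall into three groups.

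* Levels with $q_j(t)>e^{|v|}$ contribute nothing.
* Levels with $q_j(t)<e^{-|v|}$ contribute at most 2 in total, by a geometric series.
* At most $1+2|v|/\ln2$ levels remain, and each contributes at most 1.

Thus $H(t,v)\le3+3|v|$. Moreover, $H(t,v)=0$ unless $t$ is within distance $|v|$ of $I$. Part 4 of Lemma 4 now gives
$$\sum_j\tau_j\kappa_j|\Omega_j|\le\int e^{-|v|}(3+3|v|)\Big(1+\frac{X+2+2|v|}4\Big)dv=3X+27\le30X .$$
By Eq. (10), the positive levels have at most $3840X/\eta$ active nodes in total. □

Finally, we replace the convex functions by lines.

**THEOREM 8.** *Let $X\ge1$ and $0<\varepsilon\le1$. Every problem with span at most $X$ has an $\varepsilon$-optimal certificate with at most $10^5X^2/\varepsilon$ segments and an $\varepsilon$-optimal controller with at most $10^5X^2/\varepsilon$ memory states.*

PROOF. Let $n=(s,j,y)$ range over the non-goal states and their active nodes. Let $\mathcal K$ be the set of families $(L_n)$ of lines with non-negative coefficients such that $L_n\le\Phi_n$ on the domain of $\Phi_n$. As a set of coefficient vectors, $\mathcal K$ is nonempty, compact and convex.

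For $L\in\mathcal K$, let $V^L_s$ be the minimum of $L_s^\infty$ and the lines $L_n$ that belong to $s$. Then $V^L\le W$ on $[\mu_0,\infty)$. By Lemma 6,
$$(TV^L)_s\le(TW)_s\le W_s\le\Phi_n$$
on the domain of $\Phi_n$. Since $\Phi_n$ is convex, the separation property gives a convex combination of backed-up lines that is at most $\Phi_n$ on this domain. This combination has non-negative coefficients and is at least $(TV^L)_s$ everywhere. Hence the set
$$\Lambda(L)=\{L'\in\mathcal K:\ L'_n\ge(TV^L)_s\text{ on }[\mu_0,\infty)\text{ for all }n=(s,j,y)\}$$
is nonempty. It is also convex. The graph of $\Lambda$ is closed because $(TV^L)_s(\mu)$ is continuous in $L$. By Kakutani's theorem [7], a map with nonempty convex values and closed graph on a nonempty compact convex set has a fixed point $L\in\Lambda(L)$.

Let $V=V^L$ for this fixed point. All lines $L_n$ of state $s$ are at least $(TV)_s$. So is $L_s^\infty$, which is itself a backed-up line for the action $\pi_\infty(s)$. Thus $V\ge TV$, and $V$ is $\varepsilon$-optimal by Eq. (8). By Lemma 7, each $V_s$ is a minimum of at most $3853\cdot16X^2/\varepsilon+1\le10^5X^2/\varepsilon$ lines. Part 3 of Lemma 1 provides the controller. □

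## 7. APPROXIMATION METHOD

The proof of Theorem 8 uses the optimal loss and a fixed-point theorem. We now give an algorithm that needs neither, at the price of another factor $1/\varepsilon$. It combines grid interpolation [11] with a randomized counter in the style of Morris [12]. Carr [3] uses a similar device to replace a deadline by random stages.

Round $X\ge1$ up to an integer, and let
$$q=\lceil3/\varepsilon\rceil,\qquad\delta=\frac1{6q^2X},\qquad n=12q^2X^2,\qquad b_i=\mu_0(1+\delta)^i\quad(0\le i\le n).$$
Then $b_n\ge\bar\mu$. The memory states are $0,\dots,n$. In memory state $n$, the controller follows $\pi_\infty$ forever. After a transition with factor $m$ from memory state $i<n$, it moves to $n$ if $b_im\ge b_n$. Otherwise $b_im=b_l(1+t)$ for some $l\ge i$ and $0\le t<\delta$, and it moves to $l+1$ with probability $t/\delta$ and to $l$ otherwise.

To choose the actions, we compute continuous functions $Y_s$ that are linear between grid points, equal $L_s^\infty$ on $[b_n,\infty)$, and satisfy
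$$Y_s(b_i)=(TY)_s(b_i)\qquad\text{for all }i<n. \tag{11}$$
These are the optimality equations of a risk-neutral GDMDP in which every action raises the index $i$ or ends execution with positive probability. They thus have a unique solution, to which value iteration converges [6]. They can be solved for $i=n-1,\dots,0$ in turn. In state $s$ and memory state $i<n$, the controller executes a minimizing action of Eq. (11).

**THEOREM 9.** *Let $X\ge1$ and $0<\varepsilon\le1$. For a problem with span at most $X$ and given $\pi_\infty$, this method finds an $\varepsilon$-optimal controller with $O(X^2/\varepsilon^2)$ memory states by solving $O(X^2/\varepsilon^2)$ risk-neutral GDMDPs with the original non-goal states. The loss lines of the controller form an $\varepsilon$-optimal certificate with $O(X^2/\varepsilon^2)$ segments.*

PROOF. Start value iteration for Eq. (11) from the values of $F$. Backups and interpolation preserve the properties of being non-decreasing and at most $F$, since $F=TF$ and $F$ is concave. Hence $Y$ has both properties.

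Let $\rho=[(1-q\delta)(1+\delta)^q]^{-1}$. Then $1\le\rho\le(1-q^2\delta^2)^{-1}$, and $\rho^n\le3/2$ because $nq^2\delta^2=1/3$. Define
$$\varphi_i(\mu)=\rho^{n-i}(\mu/b_i)^q/q .$$
We have $\varphi_{i+1}=(1-q\delta)\varphi_i$ and $1+\varphi_i(\mu)\ge\max(1,\mu/b_i)$. Let
$$\Psi_{s,i}(\mu)=Y_s(b_i)\,(1+\varphi_i(\mu))\quad\text{for }i<n,\qquad \Psi_{s,n}(\mu)=L_s^\infty(\mu).$$
Note that $\Psi_{s,n}(\mu)\le Y_s(b_n)(1+\varphi_n(\mu))$.

Consider a transition to $s'$ from memory state $i<n$ at weight $\mu$. Its loss is at most $(1+\varphi_i(\mu))(c+b_i(m-1))$. We claim that the next memory state $i'$ satisfies
$$E[\Psi_{s',i'}(\mu m)]\le(1+\varphi_i(\mu))\,Y_{s'}(b_im). \tag{12}$$
If $b_im\ge b_n$, then this follows from $L^\infty_{s'}(\mu m)\le\max(1,\mu/b_i)L^\infty_{s'}(b_im)$. Otherwise, $E[Y_{s'}(b_{i'})]=Y_{s'}(b_im)$ and
$$E[\varphi_{i'}(\mu m)]=(1-qt)\,\varphi_l(\mu m)\le(1+t)^{-q}\varphi_l(\mu m)\le\varphi_i(\mu).$$
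Since $Y_{s'}(b_{i'})$ is non-decreasing in $i'$ and $\varphi_{i'}$ is decreasing in $i'$, their covariance is non-positive. This proves Eq. (12).

By Eqs. (11) and (12), $\Psi$ is at least the expected loss of one step plus its own expected next value. It therefore bounds the loss of the controller, as in Lemma 1. For $\mu\ge b_n$, memory state $n$ is optimal. For $\mu<b_n$, we start with the least $i$ such that $b_i\ge\mu$. By Eq. (1), the loss is then at most
$$F_s(b_i)\Big(1+\frac3{2q}\Big)\le(1+\delta)(1+\varepsilon/2)F_s(\mu)\le(1+\varepsilon)F_s(\mu).$$
Part 2 of Lemma 1 gives the certificate. □

Suppose that the policy $\pi_\infty$ of [10] is given, and that the probabilities, the costs, the factors $m$ and the weight $\mu_0$ are rational numbers written in binary. By Theorem 3 of [10], the weight of the threshold is either $\mu_0$ or a weight at which some $L_s^\infty$ crosses a line backed up from $L^\infty$. This is a rational number of polynomial length, so $X$ can be chosen polynomial in the input size. Solving Eq. (11) as a linear program then takes time polynomial in the input size and $1/\varepsilon$.

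## 8. EXAMPLE

We return to the repair problem of Section 4, with $X=10$, $\varepsilon=0.01$ and $N$ a large multiple of 20. By Lemma 2, the number of segments of the exact value function tends to infinity with $N$. A deterministic controller with $K$ memory states buys after fewer than $K$ attempts or never. By Eqs. (2) and (3), it needs $\Omega(N)$ memory states to come within one percent of the optimal loss. In contrast, Theorem 8 bounds the size of certificates and randomized controllers independently of $N$.

This size cannot be very small, since $\cosh^{1256}(5/1256)>1.01$. For large $N$, Lemma 2 thus shows that at least 1,256 segments or memory states are needed. Far fewer lines suffice to describe the optimal loss. Consider the 21 policies that buy after $0,N/20,2N/20,\dots,N$ failed attempts. The calculation behind Eq. (2) shows that the minimum of their loss lines is within a factor $\cosh(1/8)+o(1)<1.01$ of $F$ at every weight $\mu\ge\mu_0$.

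The optimal action in this example changes only once as the wealth level falls. Our lower bound thus concerns certificates and memory. It does not apply to a table of actions for an agent that is told its exact wealth level.

## 9. CONCLUSIONS

For problems with span at most $X$, where $X\ge1$, the value functions of the backward-induction method can be replaced by certificates with $O(X^2/\varepsilon)$ segments per state at a relative error $\varepsilon\le1$ in the loss. No method that returns certificates can improve on this order in the worst case, even with one non-goal state and two actions. The same bound shows that $\log_2(X^2/\varepsilon)+O(1)$ bits of randomized memory are sufficient, and in the worst case necessary, to stand in for the wealth level. It remains open whether certificates of the optimal order can be found in polynomial time, since our algorithm produces $O(X^2/\varepsilon^2)$ segments. The best constant is also open. Lemma 2 shows that it is at least $1/8$ as $\varepsilon$ tends to zero.
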